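# ON A SHORT PROOF OF THE CONVERGENCE OF STATISTICAL SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A random search is considered that evaluates a measurable function without noise, keeps its best point, and at step $j$ samples from a fixed distribution with a prescribed probability $a_j$. Devroye showed that if $\sum a_j=\infty$ and the essential infimum of the function under that distribution is finite, then with probability one the limit of the best value is at most that infimum. The full theorem is proved here from one observation: the best value crosses a given level at most once, so the crossing probabilities add up to at most one. No convergence theorem for random processes, Borel–Cantelli lemma or product estimate is used, and the original moment condition on the starting value is not needed. The argument also applies to state-dependent $a_j$, on the event that their sum diverges.

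**INTRODUCTION:** Random search goes back to Brooks [2] and Matyas [3]. The main theorem of Devroye [1, Theorem 1] states that an arbitrary search rule converges with probability one (WP1) to the essential minimum, assumed finite, once it keeps its best point and is mixed with enough trials from a fixed distribution.

Three kinds of proof are in use. The principal proof in [1] derives a drift inequality for two auxiliary state functions and applies theorems of Braverman and Rozonoer [4]. A second kind appeals to a Borel–Cantelli lemma or a zero-one law; see the account in [5, Section 2.2], and [6] for a recent use with independent trials and noisy measurements. The third, which is the simplest earlier proof known to us, bounds the probability of failure by a product and shows that the product tends to zero. It appears already in [1, (30) and (44)] and is the method of Solis and Wets [7].

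The proof below starts from the same one-step estimate as the product proof, but finishes by adding the probabilities of disjoint events. Decomposition by the time of first entrance is a classical device, and bounding a sum of one-step expectations is the idea behind Chen's proof of the conditional Borel–Cantelli lemma [8] and behind additive drift analysis [9,10]. Bruss [11] gives a closely related criterion for increasing events. These ideas are not claimed as new. The contribution is the reduction of Devroye's theorem to one chain of inequalities. None of the cited results is used in the proofs.

**DESCRIPTION OF THE ALGORITHM:** Let $W$ be a measurable space and $Q:W\to\mathbb R$ a measurable performance index. The state $X_j$ at time $j=0,1,\dots$ contains the basepoint $w_j$, its value $q_j=Q(w_j)$ and any other data kept by the search. The law of $X_0$ is arbitrary. A basic distribution $G_B$ on $W$ and numbers $p_j,\alpha_j\in[0,1]$ are given. An iteration has two parts.

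1°) A trial point $w^*_{j+1}$ is drawn whose conditional law given $X_j$ is

$$(1)\qquad p_j\alpha_j\,G_B+p_j(1-\alpha_j)\,G_{1,j}(\,\cdot\mid X_j)+(1-p_j)\,\delta_{w_j},$$

where $G_{1,j}$ is any probability kernel and $\delta_w$ is the unit mass at $w$.

2°) The trial point replaces the basepoint if its value is smaller, so that

$$(2)\qquad q_{j+1}=\min\{q_j,\;Q(w^*_{j+1})\}.$$

This is the procedure defined by formulas (1), (2) and (17) of [1], where $p_j$ is written $p_{sj}$. Put $a_j=p_j\alpha_j$ and $P_B(t)=G_B\{w:Q(w)\le t\}$. Keeping only the first term of (1) gives, for each real $t$,

$$(3)\qquad \operatorname{Prob}\{Q(w^*_{j+1})\le t\mid X_j\}\ \ge\ a_jP_B(t).$$

**DEFINITION OF THE MINIMUM:** As in [1], $q_{\min}$ is the greatest zero of the nonnegative, nondecreasing function

$$H(q)=\int_{-\infty}^{q}P_B(u)\,du .$$

It is assumed finite throughout, and $\bar q$ denotes $\max\{q,q_{\min}\}$. For $t>q_{\min}$ the definition gives $0<H(t)=\int_{q_{\min}}^tP_B(u)\,du\le(t-q_{\min})P_B(t)$. Therefore

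$$(4)\qquad P_B(t)>0\ \text{ for }t>q_{\min},\qquad\quad 0\le H(q)\le\bar q-q_{\min}\ \text{ for all }q.$$

**RANDOM SEARCH AS A LEVEL CROSSING PROCESS:** The following is Theorem 1 of [1], without its assumption that $E\{q_0\}$ exists.

**Theorem 1:** *If $q_{\min}$ is finite and the numbers $a_j=p_j\alpha_j$ satisfy $\sum_j a_j=\infty$, then WP1, as $j\to\infty$,*

$$(5)\qquad \bar q_j\to q_{\min},$$

$$(6)\qquad \operatorname{Ind}\{\bar q_j\le q_{\min}+\varepsilon\}\to1\quad\text{for every }\varepsilon>0,$$

$$(7)\qquad \int_{-\infty}^{q_j}P_B(u)\,du\to0 .$$

**Proof:** Fix $t>q_{\min}$, and let $S$ be the event that $q_j>t$ for all $j$. The crossing events

$$C_j=\{q_j>t,\ Q(w^*_{j+1})\le t\}$$

are disjoint, since by (2) the occurrence of $C_j$ forces $q_i\le t$ for all $i>j$. The event $\{q_j>t\}$ is determined by $X_j$ and contains $S$. Hence, by (3),

$$(8)\qquad 1\ \ge\ \sum_j\operatorname{Prob}\{C_j\}\ \ge\ \sum_j a_jP_B(t)\operatorname{Prob}\{q_j>t\}\ \ge\ \sum_j a_jP_B(t)\operatorname{Prob}\{S\}.$$

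As $\sum a_j=\infty$ and $P_B(t)>0$, it follows that $\operatorname{Prob}\{S\}=0$.

Take $t=q_{\min}+1/k$ for $k=1,2,\dots$. Outside one null set, the nonincreasing sequence $q_j$ eventually stays at or below each of these levels. This gives (5) and (6), and (7) follows from (5) and (4). ∎

**Corollary:** *If in addition $E\{\bar q_0\}<\infty$, in particular if $Q$ is bounded above, then $E\{\bar q_j\}\to q_{\min}$.*

This follows by dominated convergence, since $q_{\min}\le\bar q_j\le\bar q_0$.

**RELATED PROPERTIES OF CONVERGENCE:** The proof of the main theorem is now complete. Two supplements follow. The first is Theorem 2 of [1], deduced essentially as it is there. It concerns the degree of concentration and the average measured performance,

$$D(X_j,\varepsilon)=\operatorname{Prob}\{Q(w^*_{j+1})\le q_{\min}+\varepsilon\mid X_j\},\qquad \psi(X_j)=E\{Q(w^*_{j+1})\mid X_j\}.$$

**Theorem 2:** *Assume the conditions of Theorem 1 and $p_j\to0$. Then $D(X_j,\varepsilon)\to1$ WP1 for every $\varepsilon>0$. If also $Q\le q_{\max}<\infty$, then $\bar\psi(X_j)\to q_{\min}$ WP1.*

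**Proof:** By (1), $D(X_j,\varepsilon)\ge(1-p_j)\operatorname{Ind}\{\bar q_j\le q_{\min}+\varepsilon\}$, which tends to 1 WP1 by (6). If $Q\le q_{\max}$, then (1) gives $\psi(X_j)\le p_jq_{\max}+(1-p_j)\bar q_j$. This bound tends to $q_{\min}$ WP1 by (5), and hence so does $\max\{\psi(X_j),q_{\min}\}$. ∎

The second supplement concerns adaptive parameters. In [1] these are permitted between deterministic bounds that satisfy the conditions of convergence. The crossing argument needs no such bounds.

**Theorem 3:** *Let $q_{\min}$ be finite, and let $p_j,\alpha_j$ in (1) be measurable functions of $X_j$ with values in $[0,1]$. Then, for every $t>q_{\min}$,*

$$(9)\qquad E\Big\{\sum_j a_j\operatorname{Ind}\{q_j>t\}\Big\}\ \le\ \frac1{P_B(t)},$$

*and (5)–(7) hold almost everywhere on the event $\{\sum a_j=\infty\}$.*

**Proof:** Integrating (3) over $\{q_j>t\}$ gives $\operatorname{Prob}\{C_j\}\ge P_B(t)\,E\{a_j\operatorname{Ind}\{q_j>t\}\}$. The $C_j$ are disjoint, so summation yields (9). The series in (9) is therefore finite WP1. On $S$ it equals $\sum a_j$, so $S\cap\{\sum a_j=\infty\}$ is a null event. Conclude with $t=q_{\min}+1/k$ as in Theorem 1. ∎

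**Remark:** Inequality (9) is an additive drift bound in the spirit of [9,10], with potential $\operatorname{Ind}\{q_j>t\}$. When the state records the whole past, the convergence assertion of Theorem 3 can also be obtained from Lévy's conditional Borel–Cantelli lemma (see [8]).

**RANDOM SEARCH AND PRODUCT BOUNDS:** For comparison with the simplest earlier proof, let the $a_j$ again be numbers, and write $u_j=\operatorname{Prob}\{q_j>t\}$ and $\theta=P_B(t)$. The product proof turns (3) into the recursion $u_{j+1}\le(1-\theta a_j)u_j$ and solves it by induction. It then needs the lemma that $\prod(1-\theta a_j)=0$ when $\sum a_j=\infty$, usually derived from $1-x\le e^{-x}$. In (8), the recursion, the induction and the lemma are all replaced by additivity of probability. The saving over that already short proof is necessarily modest. Compared with the principal proof in [1], the auxiliary state functions, the drift computation and the theorems of [4] all disappear.

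The product proof keeps one advantage, which lies outside Theorem 1: it gives the rate $u_n\le\exp(-\theta\sum_{j<n}a_j)$. Adding the probabilities of the disjoint events $C_0,\dots,C_{n-1},\{q_n>t\}$ and using $u_j\ge u_n$ gives only

$$(10)\qquad u_n\le\Big(1+\theta\sum_{j<n}a_j\Big)^{-1}.$$

This is a probabilistic form of Weierstrass's inequality $\prod(1-x_j)\le(1+\sum x_j)^{-1}$ for $x_j\in[0,1]$.

**EXAMPLES:** In pure random search, $p_j=\alpha_j=1$. If the search starts above a level $t>q_{\min}$, then $u_j=(1-\theta)^j$ and $\sum u_j=1/\theta$. Thus (9) can hold with equality.

The product bound, unlike (8), does not pass to adaptive parameters by simply inserting an expectation. Let $W=\{0,1\}$, $Q(w)=w$, $w_0=1$ and $t=1/2$, with $G_B$ uniform, so that $\theta=1/2$. Take $\alpha_0=\alpha_1=p_0=1$ and $p_1=\operatorname{Ind}\{q_1=0\}$. Then

$$u_2=\tfrac12\ >\ \tfrac38=E\{(1-\theta a_0)(1-\theta a_1)\}.$$

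**CONCLUSION:** Devroye's theorem follows from the fact that a level is crossed at most once. If the search stayed forever above some level $t>q_{\min}$ with positive probability, and $\sum a_j=\infty$, then a sequence of disjoint events would have infinite total probability. This gives all three conclusions of the theorem for any initial distribution. The same count covers state-dependent parameters on the event that $\sum a_j$ diverges.
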